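\documentclass[10pt, onecolumn]{IEEEtran}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\coh}{\mathrm{coh}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\sP}{\mathsf P}

\begin{document}

\title{\huge Coherent Maximal Correlation -- Unbounded Entanglement from a Bounded Message}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties share arbitrarily many copies of a finite dimensional state and want a maximally entangled state of dimension $d$. One of them may send a single message, whose size does not grow with $d$. We determine, for every state, the best fidelity in the limit of large $d$, optimized over the size of the message. It is the square of a single-letter quantity that we call coherent maximal correlation. This quantity is monotone under local operations, is constant on tensor powers, and is positive exactly when Beigi's maximal entanglement, defined with hermitian observables, equals one. The answer is the same for classical and quantum messages, and does not depend on who sends the message. If both marginals are maximally mixed, no message is needed. With bounded two-way classical communication the limiting fidelity is always zero or one.
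\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Distillation with a bounded message}

Alice and Bob hold as many copies as they like of a state $\rho_{AB}$, and would like to turn them into $\ket{\Phi_d}=d^{-1/2}\sum_{\ell=1}^d\ket{\ell\ell}$ for a very large $d$. Alice applies a channel $\Lambda_{A^n\to DT}$ and sends the register $T$, of dimension $c$, to Bob. Bob then applies a channel $\Lambda'_{TB^n\to D'}$. Their best fidelity is
$$f_{d,c}(\rho_{AB})=\sup_{n,\Lambda,\Lambda'}\ \bra{\Phi_d}\,\Lambda'\circ\Lambda(\rho_{AB}^{\otimes n})\,\ket{\Phi_d}.$$
The case $c=1$ is that of local operations. Shared randomness would not change $f_{d,c}$, because the fidelity is linear in the output. We ask how much fidelity survives when $d$ grows and the message does not. That is, we ask for
$$f(\rho_{AB})=\sup_c\ \limsup_{d\to\infty}\ f_{d,c}(\rho_{AB}).$$

Pure entangled states have $f=1$, since entanglement concentration uses no communication~\cite{BBPS}. For mixed states, distillation with little or no communication was studied by Ambainis and Yang~\cite{AY}, and hypercontractivity was used to rule out local transformations by Delgosha and Beigi~\cite{DB}.

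Copies are free in this problem, so $f$ takes the same value on all tensor powers of a state. The best known quantity with this behavior is maximal correlation $\mu$. Witsenhausen~\cite{Wit} showed that for a distribution it equals $1$ exactly when the parties have common data. Beigi extended $\mu$ to quantum states~\cite{Beigi12}, and used it to define \emph{maximal entanglement}~\cite{Beigi14},
$$\mu_\ent(\rho_{AB})=\inf\Big\{\max_i\mu\big(\tau^{(i)}_{AB}\big):\ \rho_{AB}=\sum_ip_i\tau^{(i)}_{AB}\Big\},$$
where the infimum runs over convex decompositions into states. We will see that $f$ vanishes whenever $\mu_\ent<1$. Thus our question concerns the states whose maximal entanglement is $1$, which this measure cannot tell apart.

The simplest of these are the dephased Bell pairs
\begin{align}\label{eq:deph}
\rho^{(\lambda)}_{AB}=\tfrac12\big(\ket{00}\bra{00}+\ket{11}\bra{11}\big)+\tfrac\lambda2\big(\ket{00}\bra{11}+\ket{11}\bra{00}\big),\qquad 0<\lambda\le1.
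\end{align}
Take $d$ copies, and let each party test whether his or her string has Hamming weight one. The two tests always agree, so they can be repeated on fresh copies until they succeed. The resulting state has fidelity $\lambda^2+(1-\lambda^2)/d$ with $\Phi_d$. The factor $\lambda^2$ appears in the recent work of Dong, Jiang, Qin, Yao and Zhou~\cite[Theorem 5.3]{DJQYZ}, which is the closest to ours. They show that such pairs can simulate a strategy using any number of EPR pairs while keeping at least $\lambda^2$ times its acceptance probability, and we regard the lower bound in this example as theirs. We know of no earlier matching upper bound, even for $c=1$, and of no formula for general states.

In this paper we restrict the optimization defining $\mu$ to operators that change the common data of Alice and Bob. We call the result \emph{coherent maximal correlation}, $\mu_\coh$, and prove that every finite dimensional state satisfies
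$$f(\rho_{AB})=\mu_\coh(\rho_{AB})^2.$$
In particular, no one-way message of bounded size improves on $\lambda^2$ in the limit. We also show that the message can be dropped when both marginals are maximally mixed, though not in general, and that a bounded reply from Bob raises every positive limiting fidelity to $1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Coherent maximal correlation}

All registers are finite dimensional. We restrict $A$ and $B$ to the supports of $\rho_A$ and $\rho_B$, and fix a purification $\psi\in\mathcal H_A\otimes\mathcal H_B\otimes\mathcal H_R$. Identity factors are omitted, and $\av W=\av{\psi,W\psi}$. When $n$ copies are in use, $\psi$ stands for $\psi^{\otimes n}$. The operator norm is $\|\cdot\|$ and the Hilbert--Schmidt norm is $\|\cdot\|_2$.

A \emph{common measurement} is a pair of projective measurements $\{P_z\}_{z\in\mathcal Z}$ on $A$ and $\{Q_z\}_{z\in\mathcal Z}$ on $B$, with non-zero projections, whose outcomes always agree. Equivalently, $P_z\psi=Q_z\psi$ for all $z$. We fix one that cannot be refined, and put
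$$p_z=\av{P_z},\qquad \psi_z=P_z\psi/\sqrt{p_z}.$$
For every $X$ on $A$ we have $\av{P_zX}=\av{X\otimes Q_z}=\av{XP_z}$. Hence $P_z$ commutes with $\rho_A$, and likewise $Q_z$ with $\rho_B$. Define
$$\cD(X)=\sum_zP_zXP_z,\qquad \cE(X)=\sum_z\frac{\av{P_zX}}{p_z}P_z,$$
and use the same letters for the corresponding maps on $B$. These maps are unital, completely positive and idempotent, and $\cD\cE=\cE\cD=\cE$. From $P_z\psi=Q_z\psi$ we get
\begin{align}\label{eq:transfer}
\av{\cD(X)\otimes Y}=\av{X\otimes\cD(Y)},\qquad \av{\cE(X)\otimes Y}=\av{X\otimes\cE(Y)}.
\end{align}
Both maps are orthogonal projections for each of the two Hilbert space norms
$$\|X\psi\|\qquad\text{and}\qquad \|X\|_\rho:=\|\rho_A^{1/4}X\rho_A^{1/4}\|_2,$$
and similarly on $B$. If $0\le E\le I$, then $\|E\|_\rho^2\le\|E\psi\|^2\le\av E$ by the Cauchy--Schwarz inequality.

Call $X$ \emph{off-diagonal} if $\cD(X)=0$. The coherent maximal correlation of $\rho_{AB}$ is
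\begin{align}
\mu_\coh(\rho_{AB})=\max\,\,&|\tr(\rho_{AB}\,X\otimes Y^\dagger)|\label{eq:def}\\
&\cD(X)=0,\quad\cD(Y)=0,\nonumber\\
&\tr(\rho_AXX^\dagger)=\tr(\rho_BYY^\dagger)=1,\nonumber
\end{align}
with the value $0$ if $|\mathcal Z|=1$. Relaxing the middle line to $\av X=\av Y=0$ gives the definition of $\mu(\rho_{AB})$. Throughout the proofs we abbreviate
$$\kappa=\mu_\coh(\rho_{AB}).$$
Adjoints of off-diagonal operators are off-diagonal. So $\kappa$ is the largest overlap between unit vectors $X\psi$ and $Y\psi$ with $X,Y$ off-diagonal.

For a maximally correlated state $\sum a_{zz'}\ket{zz}\bra{z'z'}$ one finds $\kappa=\max_{z\ne z'}|a_{zz'}|/\sqrt{a_{zz}a_{z'z'}}$. For~\eqref{eq:deph} this is $\lambda$.

The norm $\|\cdot\|_\rho$ underlies one of the variants of maximal correlation studied by George and Tomamichel~\cite{GT}. We use it because of the following gap.

\begin{lemma}\label{lem:gap}
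We have $|\av{X\otimes Y}|\le\|X\|_\rho\|Y\|_\rho$ for all $X,Y$. If $\kappa<1$, there is $\theta<1$ such that
\begin{align}\label{eq:gap}
|\av{X\otimes Y}|\le\theta\|X\|_\rho\|Y\|_\rho\qquad\text{whenever }\cE(X)=0\text{ and }\cE(Y)=0.
\end{align}
\end{lemma}

\begin{pf}
Let $\|X\|_\rho=\|Y\|_\rho=1$, and put $X(s)=\rho_A^sX\rho_A^{-s}$ and $Y(s)=\rho_B^sY\rho_B^{-s}$. The function $g(s)=\av{X(s)\otimes Y(-s)}$ is entire and bounded on vertical strips. For $\mathrm{Re}\,s=1/4$ it is the inner product of the unit vectors $Y(-s)^\dagger\psi$ and $X(s)\psi$. For $\mathrm{Re}\,s=-1/4$ it is that of the unit vectors $X(s)^\dagger\psi$ and $Y(-s)\psi$. By the three lines theorem $|g|\le1$ on the strip between these lines, and $|g|\le\kappa$ there if $X,Y$ are off-diagonal.

The kernel of $\cE$ is the orthogonal sum of the off-diagonal operators and, for each $z$, the operators of mean zero supported in the block $z$. The form $\av{X\otimes Y}$ does not mix these summands. By compactness it remains to exclude $g(0)=1$ for mean zero $X,Y$ in a block $z$. The form and the inner products are real on hermitian operators, so we may take $X,Y$ hermitian.

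If $g(0)=1$, then $g$ is constant, and so $X(\frac14+it)\psi=Y(\frac14-it)\psi$ for all real $t$. Write $X(s)=\sum_\omega e^{s\omega}X_\omega$ with distinct real $\omega$, and similarly for $Y$. Then $X_\omega^\dagger=X_{-\omega}$, and comparing coefficients gives $X_\omega\psi=e^{-\omega/2}Y_{-\omega}\psi$. Applying this twice,
$$X_\omega^\dagger X_\omega\psi=Y_\omega^\dagger Y_\omega\psi.$$
If $X_\omega\neq0$ for some $\omega\ne0$, then $X_\omega$ is nilpotent, and we put $H=X_\omega^\dagger X_\omega$ and $H'=Y_\omega^\dagger Y_\omega$. Otherwise we put $H=X=X_0$ and $H'=Y_0$. In both cases $H,H'$ are hermitian and supported in the block $z$, $H\psi=H'\psi$, and $H$ is not a multiple of $P_z$. It follows that $h(H)\psi=h(H')\psi$ for all polynomials $h$. The spectral projections of $H$ and $H'$ then split the outcome $z$, contrary to our choice of the common measurement.
\end{pf}

Inequality~\eqref{eq:gap} implies that every common measurement is a coarsening of ours. Indeed, projections with $P\psi=Q\psi$ commute with the marginals, so $\|P\|_\rho^2=\|Q\|_\rho^2=\av{P\otimes Q}$. Splitting off $\cE(P)$ and $\cE(Q)$ gives
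$$\av{P\otimes Q}\le\tfrac12\big(\|P\|_\rho^2+\|Q\|_\rho^2\big)-\tfrac{1-\theta}2\|P-\cE(P)\|_\rho^2,$$
and hence $P=\cE(P)$. Therefore either the unrefinable common measurement is unique, or every choice gives $\kappa=1$. In both cases $\mu_\coh$ is well defined.

We next compare $\mu_\coh$ with maximal entanglement. Let $\mu^h\le\mu$ and $\mu^h_\ent\le\mu_\ent$ be the quantities obtained by allowing only hermitian $X,Y$. The two versions of $\mu$ are identified in~\cite{Beigi14}, but are now known to differ in general (see the discussion in~\cite{GT}). They agree when both marginals are maximally mixed, since the inner products are then real on hermitian operators.

\begin{theorem}\label{thm:ent}
$\mu_\coh(\rho_{AB})>0$ if and only if $\mu^h_\ent(\rho_{AB})=1$. In particular $\mu_\coh(\rho_{AB})>0$ implies $\mu_\ent(\rho_{AB})=1$, and the converse holds if both marginals are maximally mixed.
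\end{theorem}

\begin{pf}
By~\eqref{eq:transfer}, $\kappa=0$ if and only if $\rho_{AB}=\sum_zP_z\rho_{AB}P_z$. In this case the states $\rho_z=P_z\rho_{AB}P_z/p_z$ form a decomposition. If $\mu^h(\rho_z)=1$, equality in the Cauchy--Schwarz inequality gives non-scalar hermitian $H,H'$ on the block $z$ with $H\psi_z=H'\psi_z$, and these split the outcome $z$ as above. Hence $\mu^h_\ent(\rho_{AB})<1$. If the marginals of $\rho_{AB}$ are maximally mixed, so are those of each $\rho_z$ on their supports, and then $\mu_\ent(\rho_{AB})<1$ too.

If $\kappa>0$, then $P_z\rho_{AB}P_{z'}\ne0$ for some $z\neq z'$. Every decomposition contains, with positive weight, a state $\tau$ with $P_z\tau P_{z'}\neq0$. Its support lies in that of $\rho_{AB}$, so the two measurements agree on $\tau$, and both $z$ and $z'$ occur. Centering and normalizing $P_z$ and $Q_z$ shows that $\mu^h(\tau)=1$.
\end{pf}

The next section needs two estimates on $n$ copies, which we call \emph{sites}. For $J\subseteq[n]$, let $\cD_J$ and $\cE_J$ apply $\cD$ and $\cE$ at each site of $J$. For a string $a\in\mathcal Z^J$, let $P_a$ and $Q_a$ be the corresponding product projections. Every operator of one party has the orthogonal (Efron--Stein) decomposition
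$$X=\sum_{U\subseteq[n]}X^U,\qquad X^U=\cE_{[n]\setminus U}\prod_{i\in U}(\mathrm{id}-\cE_i)(X).$$
Norms of bilinear forms on Hilbert spaces multiply under tensor products. So~\eqref{eq:transfer} and~\eqref{eq:gap} give
\begin{align}\label{eq:decay}
\av{X\otimes Y}=\sum_U\av{X^U\otimes Y^U},\qquad|\av{X^U\otimes Y^U}|\le\theta^{|U|}\|X^U\|_\rho\|Y^U\|_\rho.
\end{align}

The first estimate adapts the level-$k$ inequality of Boolean analysis~\cite{OD}.

\begin{lemma}\label{lem:diag}
Suppose that $\kappa<1$. Let $0\le E\le I$ and $0\le F\le I$ act on $A^n$ and $B^n$, with $\cD_{[n]}(F)=F$ and $\cE_{[n]}(F)\le\delta I$. Then for all $k\ge1$,
$$\av{E\otimes F}\le\big(C^k\delta^{1/4}+\theta^k\big)\sqrt{\av E\av F},$$
where $C$ depends only on $\rho_{AB}$.
\end{lemma}

\begin{pf}
The value of $C$ may change from line to line. Let $G=\sum_{|U|\le k}F^U$, which is hermitian. By~\eqref{eq:decay}, $F-G$ contributes at most $\theta^k\sqrt{\av E\av F}$. As $|\av{E\otimes G}|\le\sqrt{\av E\av{G^2}}$, it suffices to prove $\av{G^2}\le C^{k}\delta^{1/2}\av F$.

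Both $F$ and $G$ are block diagonal, so we prove this in a single block $z\in\mathcal Z^n$. There Bob's state is the invertible product state $\sigma=\bigotimes_iQ_{z_i}\rho_B/p_{z_i}$, and $\cE_i$ averages over the site $i$. Write $|Y|^2=\tr(\sigma Y^\dagger Y)$. We claim that
\begin{align}\label{eq:bonami}
|YY'|\le C^k|Y||Y'|
\end{align}
if $Y$ and $Y'$ have only components with $|U|\le k$.

The product $Y^SY'^{S'}$ has only components $U$ with $S\triangle S'\subseteq U\subseteq S\cup S'$. Its norm is at most $C^k|Y^S||Y'^{S'}|$, because $Y^S$ acts on at most $k$ sites. Let $x_1,\dots,x_n$ be independent variables of mean zero with values $(1\pm\sqrt5)/2$, so that $x_i^2=1+x_i$. The monomials $x_S=\prod_{i\in S}x_i$ are orthonormal, and $x_Sx_{S'}$ is the sum of $x_U$ over exactly the sets $U$ above. Hence
$$|YY'|\le C^k\|yy'\|_{L^2}\le C^k\|y\|_{L^4}\|y'\|_{L^4},\qquad y=\sum_S|Y^S|x_S,\quad y'=\sum_S|Y'^S|x_S.$$
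A multilinear polynomial of degree at most $k$ in independent copies of a fixed finitely supported variable satisfies $\|y\|_{L^4}\le C^k\|y\|_{L^2}$~\cite[Chapter 10]{OD}. This proves~\eqref{eq:bonami}.

Let $u=\tr(\sigma F)\le\delta$ and $\widetilde G=\sigma G\sigma^{-1}$. Conjugation by $\sigma$ acts site by site, fixes $I$ and preserves means. So $\widetilde G$ has only components with $|U|\le k$, and $|\widetilde G|\le C^k|G|$. The Cauchy--Schwarz inequality gives
$$|G|^2=\tr(\sigma GF)\le\tr(\sigma GFG)^{1/2}u^{1/2},\qquad
\tr(\sigma GFG)=\tr\big(\sigma(G\widetilde G)^\dagger F\big)\le C^k|G|^2u^{1/2}.$$
Therefore $|G|^2\le C^ku^{3/2}\le C^k\delta^{1/2}u$.
\end{pf}

The second estimate is where the value of $\kappa$ enters. We say that $K$ has \emph{degree at most one in $J$} if $K^U=0$ whenever $|U\cap J|\ge2$.

\begin{lemma}\label{lem:one}
Let $K$ act on $A^n$ and have degree at most one in $J$, and put $v=K\psi$. Then for every $0\le F\le I$ on $B^n$,
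$$\av{v,Fv}^{1/2}\le\kappa\|v\|+\big(1+\sqrt{|\mathcal Z|}\big)\av{v,\cD_J(F)v}^{1/2}.$$
\end{lemma}

\begin{pf}
Let $v_{ab}=P_aQ_bv$ for $a,b\in\mathcal Z^J$. Since $F$ commutes with each $P_a$,
$$s:=\av{v,\cD_J(F)v}=\sum_{a,b}\av{v_{ab},Fv_{ab}}.$$
The assumption on $K$ gives $v=v_0+\sum_{i\in J}v_i$, where
$$v_0=\cD_J(K)\psi,\qquad v_i=(\mathrm{id}-\cD_i)\cE_{J\setminus\{i\}}(K)\psi.$$
Here $v_0=\sum_av_{aa}$, so $\av{v_0,Fv_0}\le s$. The vector $v_i$ is the sum of those $v_{ab}$ for which $a$ and $b$ differ exactly at $i$.

On one site, let $\Pi$ project onto $\{Y\psi:Y\text{ acts on }B\}$. This space is invariant under Bob's operators, and under $P_z$ because $P_zY\psi=YQ_z\psi$. So $\Pi$ commutes with all of these. It fixes each $\psi_z$. By~\eqref{eq:transfer} and~\eqref{eq:def}, $\|\Pi X\psi\|\le\kappa\|X\psi\|$ for off-diagonal $X$ on $A$. Writing $\Pi_i$ for $\Pi$ at site $i$, we get $\|\Pi_iv_i\|\le\kappa\|v_i\|$. The vectors $\Pi_iv_i$ are mutually orthogonal, so their sum $w$ has $\|w\|\le\kappa\|v\|$.

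What remains is $u=v-v_0-w=\sum u_{ab}$, where $u_{ab}=(I-\Pi_i)v_{ab}$ and $i$ is the site at which $a$ and $b$ differ. The number $\av{u_{ab},Fu_{a'b'}}$ vanishes if $a\ne a'$. It also vanishes if $a'$ and $b'$ differ at a site other than $i$, because then $\Pi_i$ fixes $u_{a'b'}$, annihilates $u_{ab}$ and commutes with $F$. So for each $(a,b)$ it is non-zero for at most $|\mathcal Z|$ pairs $(a',b')$, and
$$\av{u,Fu}\le|\mathcal Z|\sum\av{u_{ab},Fu_{ab}}\le|\mathcal Z|\,s.$$
The triangle inequality for $F^{1/2}(w+v_0+u)$ completes the proof.
\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An inequality for unlikely outcomes}

The condition $\cE_{[n]}(F)\le\delta I$ says that Bob's outcome $F$ is unlikely for every value of the common data. The following theorem bounds how likely it can become after an outcome of Alice. The main term does not involve $\av F$, and this is what will allow us to handle a message.

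\begin{theorem}\label{thm:small}
For every $\rho_{AB}$ and $\epsilon>0$ there is $\delta>0$ with the following property. For all $n$, all $0\le E\le I$ on $A^n$, and all $0\le F\le I$ on $B^n$ with $\cE_{[n]}(F)\le\delta I$,
$$\av{E\otimes F}\le\mu_\coh(\rho_{AB})^2\av E+\epsilon\big(\av E+\av F\big).$$
\end{theorem}

The plan is to split the sites into groups and dephase them one group at a time, using Lemma~\ref{lem:one} at each step and Lemma~\ref{lem:diag} at the end. Adding up the estimates would cost $\kappa$ for every group. We pass to a limit in which the different steps act on orthogonal subspaces, so that their costs combine by a maximum. Ultraproduct arguments of this general kind are common in the theory of von Neumann algebras (see for instance~\cite{Popa}), but we only need ultraproducts of Hilbert spaces.

\medskip
\begin{pf}
The claim is trivial if $\kappa=1$, so let $\kappa<1$. Suppose that it fails for some $\epsilon$. For each integer $t\ge1$ take a counterexample $(n_t,E_t^*,F_t^*)$ with $\delta=1/t$, and put
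$$\eta_t=\av{E_t^*}+\av{F_t^*}>0,\qquad\Psi_t=\eta_t^{-1/2}\psi^{\otimes n_t}.$$

\emph{Step 1: the limit space.}
Fix a free ultrafilter, and let $\mathcal H$ be the ultraproduct of the spaces $\mathcal H_{ABR}^{\otimes n_t}$. Its elements are bounded sequences of vectors, modulo null sequences, and inner products are limits along the ultrafilter. Bounded sequences of operators act on $\mathcal H$. This action is a $*$-homomorphism, so it respects positivity and continuous functional calculus. From now on we drop $t$. Operators and sets of sites are sequences, and $[n]$ is the set of all sites. The sequence $\Psi$ need not be bounded.

Let $\mathcal K\subseteq\mathcal H$ be the closure of the space of vectors $K\Psi$, where $K$ acts on $A^n$ and both $K$ and $K\Psi$ are bounded. Let $\sP$ be the projection onto $\mathcal K$. It commutes with Alice's bounded operators, since they leave $\mathcal K$ invariant.

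On one site define the projections $V=\sum_z\ket{\psi_z}\bra{\psi_z}$ and $\Delta=\sum_zP_z\otimes Q_z$. For an operator $X$ of either party,
\begin{align}\label{eq:VD}
VX\psi=\cE(X)\psi,\quad \Delta X\psi=\cD(X)\psi,\quad VXV=\cE(X)V=V\cE(X),\quad \Delta X\Delta=\Delta\cD(X)\Delta.
\end{align}
For a set $J$ and $0<r<1$ put
$$\Delta_J=\prod_{i\in J}\Delta_i,\qquad N_{J,r}=\prod_{i\in J}\big(rI+(1-r)V_i\big),\qquad \mathcal N_{J,r}=\prod_{i\in J}\big(r\,\mathrm{id}+(1-r)\cE_i\big).$$
By~\eqref{eq:VD}, $\Delta_JK\Psi=\cD_J(K)\Psi$ and $N_{J,r}K\Psi=\mathcal N_{J,r}(K)\Psi$. Thus the hermitian operators $\Delta_J$ and $N_{J,r}$ preserve $\mathcal K$ and commute with $\sP$.

Call a site \emph{excited} if it is in the kernel of $V$, and let $L_J$ project onto the vectors with at most one excited site in $J$. Then $L_J=h(N_{J,1/2})$ for any continuous $h$ that is $0$ on $[0,1/4]$ and $1$ on $[1/2,1]$. So $L_J$ commutes with $\sP$ as well.

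\emph{Step 2: Bob's projections.}
For a set $S$, let $\cF_S$ consist of the sequences $0\le F\le I$ on $B^n$ with
$$\av F=O(\eta),\qquad\|\cE_{[n]}(F)\|\to0,\qquad\cD_S(F)=F.$$
Then $F^*\in\cF_\emptyset$, and $F\Psi$ is bounded for every $F\in\cF_S$. Let $\Pi_S$ be the projection in $\mathcal H$ onto the closed span of the ranges of all $F\in\cF_S$. It commutes with Alice's bounded operators, and it decreases as $S$ grows.

If $G$ is a finite sum of elements of $\cF_S$ and $s>0$, then $G(G+sI)^{-1}$ is at most $G/s$, and so belongs to $\cF_S$. As $s\to0$ it converges strongly to the support projection of $G$. These support projections increase to $\Pi_S$. Hence $\Pi_S$ is in the strong closure of $\cF_S$, and
\begin{align}\label{eq:sup}
\|\Pi_Sv\|^2=\sup_{F\in\cF_S}\av{v,Fv}.
\end{align}

The operator $N_{J,r}$ is an average of projections $\prod_{i\in U}V_i$, and $\mathcal N_{J,r}$ is the same average of the maps $\cE_U$. For $F\in\cF_S$, convexity and~\eqref{eq:VD} give
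$$N_{J,r}FN_{J,r}\le\mathcal N_{J,r}(F)\in\cF_S.$$
So $N_{J,r}$ preserves the kernel of $\Pi_S$, and therefore commutes with $\Pi_S$. We conclude that
$$M_S:=\sP\,\Pi_S\,\sP$$
commutes with every $L_J$ and with Alice's bounded operators.

Apply Lemma~\ref{lem:diag} to $F\in\cF_{[n]}$ and a constant multiple of $K^\dagger K$, where $K$ and $K\Psi$ are bounded. Taking the limit in $t$ and then letting $k\to\infty$ gives $\av{K\Psi,FK\Psi}=0$. Thus
\begin{align}\label{eq:base}
M_{[n]}=0.
\end{align}

\emph{Step 3: orthogonality.}
We claim that for all $S$ and $J$,
\begin{align}\label{eq:orth}
(M_S-M_{S\cup J})\,M_{S\cup J}=0.
\end{align}
Suppose that $\xi\in\mathcal H$ satisfies $\Delta_J\xi=\xi$. For $F\in\cF_S$ we have $\av{\xi,F\xi}=\av{\xi,\cD_J(F)\xi}$ by~\eqref{eq:VD}, and $\cD_J(F)\in\cF_{S\cup J}$. By~\eqref{eq:sup}, the projection $\Pi_S-\Pi_{S\cup J}$ annihilates $\xi$. It then annihilates $K\xi$ for every bounded operator $K$ of Alice.

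Now let $F\in\cF_{S\cup J}$. The vector $\xi=\sP(F\Psi)$ is fixed by $\Delta_J$. If $K$ and $K\Psi$ are bounded, then
$$\sP F(K\Psi)=\sP K(F\Psi)=K\xi.$$
Hence $(\Pi_S-\Pi_{S\cup J})\sP F\sP=0$. Letting $F$ tend strongly to $\Pi_{S\cup J}$ proves~\eqref{eq:orth}.

\emph{Step 4: one group at a time.}
Partition $[n]$ into sets $J_1,\dots,J_m$, with $m$ independent of $t$, and let
$$\mathcal W=\{v\in\mathcal K:\ L_{J_j}v=v\text{ for all }j\}.$$
This closed subspace is invariant under every $M_S$. Let $J$ be one of the $J_j$. A vector $v\in\mathcal W$ is fixed by $L_J$ and by the sequence of projections onto $\{K\psi:K\text{ acts on }A^n\}$. So it is represented by vectors $K\psi$ in which $K$, not necessarily bounded, has degree at most one in $J$. Lemma~\ref{lem:one} and~\eqref{eq:sup} give
$$\|\Pi_Sv\|\le\kappa\|v\|+\big(1+\sqrt{|\mathcal Z|}\big)\|\Pi_{S\cup J}v\|,\qquad v\in\mathcal W.$$

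Restrict all operators to $\mathcal W$. By~\eqref{eq:orth}, $M_S$ equals $M_{S\cup J}$ on the closure of the range of $M_{S\cup J}$. The orthogonal complement, which is the kernel of $M_{S\cup J}$, is therefore invariant under $M_S$. On it the last display gives $M_S\le\kappa^2I$. So
$$\big\|M_S|_{\mathcal W}\big\|\le\max\Big\{\kappa^2,\ \big\|M_{S\cup J}|_{\mathcal W}\big\|\Big\}.$$
Using this $m$ times, and then~\eqref{eq:base}, we get $\|M_\emptyset|_{\mathcal W}\|\le\kappa^2$. Let $\Theta$ be the spectral projection of $M_\emptyset$ in $\mathcal H$ for the interval $(\kappa^2,1]$. We have shown that $\Theta$ annihilates $\mathcal W$, for every such partition.

\emph{Step 5: conclusion.}
Fix $r<1$ and let $F=\mathcal N_{[n],r}(F^*)\in\cF_\emptyset$. In $F\Psi=N_{[n],r}F^*\Psi$, each component with $k$ excited sites carries the factor $r^k$. In a uniformly random partition into $m$ groups, two of $k$ given sites fall in the same group with probability at most $k^2/m$. As $\|F^*\Psi\|\le1$, for each $t$ some partition satisfies
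$$\Big\|\Big(I-\prod_jL_{J_j}\Big)F\Psi\Big\|^2\le\frac1m\sup_kk^2r^{2k}.$$
Since $m$ is arbitrary, Step 4 gives $\Theta\sP(F\Psi)=0$. The projection $\Theta$ commutes with Alice's bounded operators, so $\Theta\sP F(K\Psi)=K\Theta\sP(F\Psi)=0$ whenever $K$ and $K\Psi$ are bounded. Therefore
$$\sP F\sP=(I-\Theta)\sP F\sP(I-\Theta)\le(I-\Theta)M_\emptyset(I-\Theta)\le\kappa^2I.$$
On the vector $(E^*)^{1/2}\Psi$ this reads $\lim\av{E^*\otimes F}/\eta\le\kappa^2\lim\av{E^*}/\eta$. Finally, by~\eqref{eq:decay},
$$|\av{E^*\otimes(F^*-F)}|\le\eta\,\sup_k\theta^k(1-r^k),$$
which is less than $\epsilon\eta/2$ when $r$ is close to $1$. This contradicts the choice of $E^*$ and $F^*$.
\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The limiting fidelity}

We can now answer the question of the first section.

\begin{theorem}\label{thm:main}
Every finite dimensional state satisfies $f(\rho_{AB})=\mu_\coh(\rho_{AB})^2$. More precisely:
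\begin{enumerate}
\item[\rm(a)] For every $c$, $\ \limsup_{d\to\infty}f_{d,c}(\rho_{AB})\le\mu_\coh(\rho_{AB})^2$.
\item[\rm(b)] For every $0<\epsilon<1/2$ and every $d$, fidelity at least $\mu_\coh(\rho_{AB})^2-\epsilon$ can be reached with a classical message of $O(\log(1/\epsilon))$ bits. The implied constant depends only on $\rho_{AB}$.
\end{enumerate}
\end{theorem}

\begin{pf}
(a) Consider a protocol with output $\tau_{DD'}$ and fidelity $f_0$. Let $\phi$ be a Haar random unit vector in $\mathbb C^d$, and let $\mathbb E$ denote the average over $\phi$. Since
$$\mathbb E\,\ket\phi\bra\phi\otimes\ket{\bar\phi}\bra{\bar\phi}=\frac{I+d\ket{\Phi_d}\bra{\Phi_d}}{d(d+1)},$$
we have $f_0\le(d+1)\,\mathbb E\bra{\phi\bar\phi}\tau\ket{\phi\bar\phi}$. Let $W:A^n\to DTA'$ be an isometry implementing $\Lambda$, and put
$$K=\bra\phi_DW,\qquad E=K^\dagger K,\qquad G=\Lambda'^*\big(\ket{\bar\phi}\bra{\bar\phi}\big).$$
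Then $\bra{\phi\bar\phi}\tau\ket{\phi\bar\phi}=\|G^{1/2}K\psi\|^2$ and $\mathbb E\av E=1/d$.

We first remove the message. Fix $\gamma>0$, and let $Y$ be the spectral projection of $\tr_TG$ for the eigenvalues that are at least $\gamma^2/c$. From $G\le I$ and $G\le c\,I_T\otimes\tr_TG$ we get
$$\|G^{1/2}K\psi\|\le\|YK\psi\|+\gamma\|K\psi\|.$$
For $z\in\mathcal Z^n$, let $p_z$ be its probability, let $\sigma_z$ be Bob's state given $z$, and let $y(z)=\tr(\sigma_zY)$. Put $a=c^2/\gamma^2$. As $Y\le(c/\gamma^2)\tr_TG$,
$$y(z)\le a\,\bra{\bar\phi}\Lambda'(I_T/c\otimes\sigma_z)\ket{\bar\phi}.$$
Hence $\mathbb E\,y(z)\le a/d$ and $\mathbb E\,y(z)^2\le2a^2/d^2$.

Fix $\epsilon>0$ and take $\delta$ from Theorem~\ref{thm:small}. Let $Q$ be the sum of the $Q_z$ with $y(z)>\delta$, and let $F=(I-Q)Y(I-Q)$. Then $\cE_{[n]}(F)\le\delta I$ and $\mathbb E\av F\le a/d$. Moreover,
$$\|YK\psi\|\le\av{E\otimes F}^{1/2}+\av{QYQ}^{1/2},\qquad \av{QYQ}\le\frac1\delta\sum_zp_zy(z)^2.$$
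Theorem~\ref{thm:small} and Minkowski's inequality now give
$$\Big(\frac{d f_0}{d+1}\Big)^{1/2}\le\big(\kappa^2+\epsilon(1+a)\big)^{1/2}+\Big(\frac{2a^2}{\delta d}\Big)^{1/2}+\gamma.$$
The right side does not depend on the protocol. Let $d\to\infty$, then $\epsilon\to0$, and then $\gamma\to0$.

\medskip\noindent(b) We may assume $\kappa>0$. The vectors $P_aXP_b\psi$ and $Q_bYQ_a\psi$ lie in the range of $P_a\otimes Q_b$. These ranges are orthogonal, so the largest overlap is attained for a single pair of outcomes, which we name $0$ and $1$. Thus there are $X=P_0XP_1$ and $Y=Q_1YQ_0$ with
\begin{align}\label{eq:opt}
\|X\|\le1,\qquad\|X\psi_1\|=\alpha>0,\qquad\|Y\psi_0\|=1,\qquad\av{Y\psi_0,X\psi_1}=\kappa\alpha.
\end{align}

Take $dm$ copies, divided into groups $J_1,\dots,J_d$ of size $m$. Each party tests whether the common string has a single $1$ and is $0$ elsewhere. The results agree, and the test succeeds with positive probability. By repeating it they obtain, without communication and with probability as close to $1$ as we like, the state with purification
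$$\Omega=\frac1{\sqrt{dm}}\sum_{i=1}^{dm}\psi_0^{\otimes(i-1)}\otimes\psi_1\otimes\psi_0^{\otimes(dm-i)}.$$
Let $X_i$ act as $X$ at site $i$ and as $P_0$ elsewhere, and define $Y_i$ similarly. Put
$$K_\ell=\frac1{\sqrt m}\sum_{i\in J_\ell}X_i,\qquad W_\ell=\frac1{\sqrt m}\sum_{i\in J_\ell}Y_i,\qquad\chi=\psi_0^{\otimes dm}.$$
In $X_i\Omega$ and $Y_i\chi$, Bob's string has its $1$ at site $i$. So terms with different $i$ are orthogonal, and
$$\|K_\ell\Omega\|=\frac\alpha{\sqrt{dm}},\qquad\av{W_\ell\chi,K_\ell\Omega}=\frac{\kappa\alpha}{\sqrt{dm}}.$$

Since $X_iX_j^\dagger=0$ for $i\ne j$, the operator $K=\sum_\ell\ket\ell\otimes K_\ell$ is a contraction. Alice uses it as a filter. It succeeds with probability $\|K\Omega\|^2=\alpha^2/m$, which does not depend on $d$.

For Bob, write the polar decomposition $W_\ell=U_\ell H_\ell^{1/2}$, where $H_\ell=\frac1m\sum_{i\in J_\ell}Y_i^\dagger Y_i$. In the state $\chi$, $H_\ell$ is an average of $m$ independent variables of mean $1$. With $\beta=\|(Y^\dagger Y-I)\psi_0\|$ this gives
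$$\|(W_\ell-U_\ell)\chi\|\le\|(H_\ell^{1/2}-I)\chi\|\le\|(H_\ell-I)\chi\|=\beta/\sqrt m.$$
The partial isometries $U_\ell$ have orthogonal ranges, so $L=\sum_\ell\ket\ell\otimes U_\ell^\dagger$ is a contraction. Bob applies a channel that has $L$ as a Kraus operator. Both parties keep only the register $\ket\ell$. We have
$$\frac{|\av{\Phi_d\otimes\chi,(K\otimes L)\Omega}|}{\|K\Omega\|}=\frac{\sqrt m}{\alpha\sqrt d}\,\Big|\sum_\ell\av{U_\ell\chi,K_\ell\Omega}\Big|\ge\kappa-\frac\beta{\sqrt m}.$$
Given that the filter succeeds, the fidelity is therefore at least $\kappa^2-2\beta/\sqrt m$.

The parties prepare $c$ copies of $\Omega$. Alice filters all of them and sends the index of a success, and Bob acts on that copy. All filters fail with probability $(1-\alpha^2/m)^c$. It suffices to take $m=O(\epsilon^{-2})$ and $c=O(m\log(1/\epsilon))$.
\end{pf}

The definition~\eqref{eq:def} is symmetric in $A$ and $B$, so $f$ is unchanged if the message goes from Bob to Alice. The theorem also shows that $\mu_\coh$ shares the two basic properties of $\mu$ and $\mu_\ent$.

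\begin{corollary}
$\mu_\coh$ does not increase under local channels, and
$$\mu_\coh(\rho_{AB}\otimes\sigma_{A'B'})=\max\{\mu_\coh(\rho_{AB}),\mu_\coh(\sigma_{A'B'})\}.$$
\end{corollary}

\begin{pf}
Local channels cannot increase $f$. This proves the first claim and the inequality $\ge$. For the reverse inequality we may assume that both values on the right are less than $1$. The product of the two common measurements then satisfies~\eqref{eq:gap} with the larger of the two constants $\theta$. By the remark after Lemma~\ref{lem:gap}, it cannot be refined. Its off-diagonal operators form the orthogonal sum of (off-diagonal)$\,\otimes\,$(arbitrary) and (block diagonal)$\,\otimes\,$(off-diagonal). The form in~\eqref{eq:def} does not mix these two spaces, and its norms on them are at most $\mu_\coh(\rho_{AB})$ and $\mu_\coh(\sigma_{A'B'})$.
\end{pf}

The protocol above uses a message because the optimal $X$ and $Y$ need not be multiples of unitaries between the blocks. For maximally mixed marginals we can repair this locally. We use the common data as a Jordan--Wigner string that makes different sites anticommute. Turning inner products into correlations by means of anticommuting observables is an idea of Tsirelson~\cite{Tsi}.

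\begin{theorem}\label{thm:nomessage}
Suppose that both marginals of $\rho_{AB}$ are maximally mixed, or that $\rho_{AB}$ is maximally correlated. Then $f_{d,1}(\rho_{AB})\ge\mu_\coh(\rho_{AB})^2$ for every $d$, and
$$\lim_{d\to\infty}f_{d,1}(\rho_{AB})=\mu_\coh(\rho_{AB})^2.$$
\end{theorem}

\begin{pf}
By Theorem~\ref{thm:main}(a) only the lower bound needs proof, and we may assume $\kappa>0$. Take any common measurement, possibly refinable, and any contractions $X=P_0XP_1$ and $Y=Q_1YQ_0$. Prepare $\Omega$ with $m=1$. Let the parties apply channels that have $\sum_i\ket i\otimes X_i$ and $\sum_i\ket i\otimes Y_i^\dagger$ as Kraus operators. The resulting amplitude on $\Phi_d\otimes\chi$ is $\av{Y\psi_0,X\psi_1}$, so
\begin{align}\label{eq:simple}
f_{d,1}(\rho_{AB})\ge|\av{Y\psi_0,X\psi_1}|^2.
\end{align}
For a maximally correlated state, take $X=\ket0\bra1$ and $Y=\ket1\bra0$ for the best pair of outcomes.

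Now let the marginals be maximally mixed. Rescale the operators in~\eqref{eq:opt} so that $\|X\psi\|^2=\|Y\psi\|^2=1/2$. Their adjoints then have the same norms. Thus $H=X+X^\dagger$ and $H'=Y+Y^\dagger$ satisfy
$$\av H=\av{H'}=0,\qquad\av{H^2}=\av{H'^2}=1,\qquad\av{H\otimes H'}=\kappa.$$
They anticommute with $S=I-2P_1$ and $S'=I-2Q_1$ respectively, and $\av{S\otimes S'}=1$. On $k$ copies define
$$\Gamma=\frac1{\sqrt k}\sum_{i=1}^kS^{\otimes(i-1)}\otimes H\otimes I^{\otimes(k-i)},$$
and define $\Gamma'$ from $S'$ and $H'$ in the same way. In $\av{\Gamma\otimes\Gamma'}$, a term with two different indices has a factor $\av H$ or $\av{H'}$ at the larger one. Hence $\av{\Gamma\otimes\Gamma'}=\kappa$.

The terms of $\Gamma$ anticommute, so $\Gamma^2$ is the average of $H^2$ over the $k$ sites, and $\|(\Gamma^2-I)\psi\|=O(k^{-1/2})$. The same holds for $\Gamma'$. Let $U=\mathrm{sgn}\,\Gamma$ and $U'=\mathrm{sgn}\,\Gamma'$, with $\mathrm{sgn}\,0=0$. From $|\mathrm{sgn}\,x-x|\le|x^2-1|$ we get $\av{U\otimes U'}\to\kappa$ as $k\to\infty$.

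The parities $S^{\otimes k}$ and $S'^{\otimes k}$ define a common measurement $\{\hat P_0,\hat P_1\}$, $\{\hat Q_0,\hat Q_1\}$ of $\rho_{AB}^{\otimes k}$, and they anticommute with $U$ and $U'$.  For the contractions $\hat X=\hat P_0U\hat P_1$ and $\hat Y=\hat Q_1U'\hat Q_0$ we therefore have
$$\av{U\otimes U'}=2\sqrt{\hat p_0\hat p_1}\ \mathrm{Re}\av{\hat Y\hat\psi_0,\hat X\hat\psi_1}\le|\av{\hat Y\hat\psi_0,\hat X\hat\psi_1}|.$$
Apply~\eqref{eq:simple} to $\rho_{AB}^{\otimes k}$ and let $k\to\infty$.
\end{pf}

Some assumption is needed here. On $\mathbb C^3\otimes\mathbb C^2$ let
$$\rho_{AB}=\tfrac23\ket{\Phi_2}\bra{\Phi_2}+\tfrac13\ket{21}\bra{21}.$$
The common measurement asks whether the register is $\ket0$. With $X=\ket0\bra1$ and $Y=\ket1\bra0$ we have $X\psi=Y\psi$. So $\mu_\coh=1$, and a bounded message in either direction brings the fidelity arbitrarily close to $1$.

On the other hand, $\cE(Y)=0$ implies $\av{X\otimes Y}=\frac13(X_{01}Y_{01}+X_{10}Y_{10})$, and one checks that~\eqref{eq:gap}, and hence~\eqref{eq:decay}, holds with $\theta=2^{-1/4}$. For $c=1$, the operators in the proof of Theorem~\ref{thm:main}(a) thus satisfy
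$$\av{E\otimes G}\le2^{-1/4}\sqrt{\av E\av G}+\av{\cE_{[n]}(E)\otimes\cE_{[n]}(G)}.$$
The average of the right side over $\phi$ is at most $2^{-1/4}/d+2/d^2$. Therefore $\limsup_df_{d,1}\le2^{-1/4}$.

Classical communication can increase maximal entanglement~\cite{Beigi14}. In our problem, what matters is whether Bob may reply. The protocol below uses a random hashing test, in the manner of Ambainis, Smith and Yang~\cite{ASY}.

\begin{theorem}\label{thm:twoway}
Allow arbitrarily many copies of $\rho_{AB}$, local operations, and at most $b$ bits of two-way classical communication.
\begin{enumerate}
\item[\rm(a)] If $\mu^h_\ent(\rho_{AB})<1$, then for every $b$ the best fidelity with $\Phi_d$ tends to $0$ as $d\to\infty$.
\item[\rm(b)] If $\mu^h_\ent(\rho_{AB})=1$, then for every $\epsilon>0$ there is $b$ such that fidelity $1-\epsilon$ can be reached for all $d$.
\end{enumerate}
\end{theorem}

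\begin{pf}
(a) Such a protocol is a sum of at most $2^b$ tensor products of trace non-increasing completely positive maps, one for each transcript. Its fidelity is thus at most $2^bf_{d,1}$, which tends to $0$ by Theorems~\ref{thm:ent} and~\ref{thm:main}(a).

\noindent(b) Here $\kappa>0$. Fix a large integer $h$. By Theorem~\ref{thm:main}(b), a bounded message gives fidelity at least $\kappa^2/2$ with $\Phi_{dh}=\Phi_d\otimes\Phi_h$. Applying $U\otimes\bar U$ for a shared Haar random $U$ yields the isotropic state
$$a\ket{\Phi_{dh}}\bra{\Phi_{dh}}+(1-a)\frac I{(dh)^2},\qquad a\ge\frac{\kappa^2}2-\frac1{h^2}\ge\frac{\kappa^2}4.$$
Each party measures the factor of dimension $h$ in the computational basis. The outcomes agree with probability at least $a$. When they do, the rest has fidelity at least $a/(a+1/h)$ with $\Phi_d$.

The parties run $N$ independent trials. Alice sends her outcomes, and Bob replies with the index of a trial in which they agree. The final fidelity is at least $1-4/(\kappa^2h)-(1-\kappa^2/4)^N$, so $h$ and $N$ can be chosen independently of $d$. By linearity, the shared unitaries can be fixed without lowering the fidelity.
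\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}

Hermitian maximal entanglement decides whether bounded communication can produce arbitrarily large maximally entangled states with non-vanishing fidelity. For one-way communication, coherent maximal correlation gives the exact fidelity. Once the common measurement is known, it is a singular value computed from one copy of the state.

Two questions remain open. First, Theorem~\ref{thm:small} is proved by compactness and gives no rate, so we do not know how fast the message must grow with $d$ before it can beat $\mu_\coh^2$. Second, outside the classes of Theorem~\ref{thm:nomessage} we do not have a formula for the limiting fidelity with no message at all. The example after that theorem shows that it can be strictly less than $\mu_\coh^2$.

\end{document}
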